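\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Social optimum and subsidies in a mean field model of firm--level innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms are not paid for the knowledge that their research passes on to others, so the market and a social planner choose different amounts of research. We solve the long--run average planner's problem for the multi--sector model of Barker, Degond, Martin and Mu\^uls, assuming that research costs are at least quadratic and that the elasticity of substitution between goods is at least two. No condition is placed on the size, strength or symmetry of the spillover network. Under these assumptions a unique stationary policy is optimal among all time--dependent policies, and its total welfare falls short of the best possible by an amount bounded independently of the horizon. For firms that do not discount, it is the only stationary equilibrium under an output subsidy given by a Katz--Bonacich centrality. For firms that do, it is supported by a research tax credit. Some restriction on costs is necessary: when they are close to linear, there is a two--sector economy in which a periodic policy beats every stationary one.
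\end{abstract}

\section{Introduction}
A government that supports research and development (R\&D) has to decide which sectors to support, by how much, and when. These decisions are linked. Knowledge produced in one sector raises productivity in a second, changes the amount of research done there, and is passed on to a third. It is not even clear that support should be steady, rather than given in waves.

Barker, Degond, Martin and Mu\^uls~\cite{BDMM} introduced a mean field game (MFG) in which these questions can be posed. Firms differ in productivity, hire researchers to improve it, and receive spillovers through a network of sectors that can be calibrated to patent citations. Those authors proved that a stationary equilibrium exists and that it is unique when the coupling is weak. Their simulations indicate that indirect spillover paths matter. In their conclusion they proposed comparing the equilibrium with the social optimum, in order to find optimal R\&D subsidies. That is the problem addressed here.

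The connection between network policy and centrality is well known in static linear--quadratic games~\cite{BCZ,GGG}, including games of R\&D~\cite{KLZ}. The closest dynamic result is that of Liu and Ma~\cite{LM}, who find the optimal allocation of R\&D in a log--linear model with one knowledge stock per sector. For continua of heterogeneous agents, first--order conditions for the planner are derived and solved numerically in~\cite{LucasMoll,NM}. To prove that a stationary solution of such conditions governs the long run, one usually needs monotonicity~\cite{CLLP}, a linear--quadratic structure~\cite{BJ} or weak interactions~\cite{CCDE}. In general it can fail~\cite{Masoero}. The model of~\cite{BDMM} lies outside these settings, because the interaction enters the drift, is not symmetric and may be arbitrarily strong. Moreover, reflection at zero productivity makes the value of a firm convex at low productivity, which rules out the usual concavity argument.

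In this paper we solve the long--run average problem on every network, under the assumption
\begin{equation}\label{H}
0<\gamma\le \tfrac12\le\alpha<1 .\tag{H}
\end{equation}
Here $1/\gamma$ is the exponent of the research cost and $1/(1-\alpha)$ is the elasticity of substitution. The baseline values in~\cite{BDMM} are $\gamma=\alpha=\frac12$. The price level may be fixed or endogenous. Theorem~\ref{thm:main} shows that the planner's stationary first--order conditions have exactly one solution, that no time--dependent policy improves on it by more than a bounded total amount, and that every comparably good policy stays close to it for most of the time. Theorem~\ref{thm:subsidy} shows that the unsubsidised market produces too little and gives policies that correct this. The optimal output subsidy is a sum over all spillover paths, in which each intermediate sector is weighted by the variance of its productivity. Theorem~\ref{thm:cycles} shows that the condition on $\gamma$ cannot simply be dropped: for $\gamma$ close to one, research in waves can beat every stationary policy.

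The proof follows the dissipativity approach to optimal steady states (see~\cite{AAR}), but it prices knowledge quadratically rather than linearly. The network terms are then controlled by Jensen's inequality, as in the general relative entropy method~\cite{MMP}. What remains is an inequality for a single sector, in which the network no longer appears. Proving it for all values of the sector's parameters is the main new step. The periodic example uses a second variation in frequency, an idea from periodic control~\cite{BFG}.

Section~2 describes the model and Section~3 solves the planner's problem. Section~4 treats subsidies and the periodic example, and Section~5 lists what remains open.

\section{Model development}
\subsubsection*{Firms}
There are $L$ sectors, and sector $\ell$ contains a share $A_\ell>0$ of the firms. The network is an arbitrary $L\times L$ matrix $S$ with non--negative entries. The productivity of a representative firm in sector $\ell$ is reflected at the ends of $\Omega=(0,1)$ and satisfies
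\begin{equation}\label{eq:sde}
dZ_\ell=\big(\tilde a_\ell(t)+\tilde k_\ell(t)\big)\,dt+\sqrt2\,dB_\ell,\qquad \tilde k_\ell(t)=\sum_jS_{\ell j}\,\E Z_j(t).
\end{equation}
Research at rate $a\geq0$ needs $a^{1/\gamma}$ units of labour and costs $c(a)=wa^{1/\gamma}$, where $w>0$ and $\gamma\in(0,1)$. In~\cite{BDMM} the length of $\Omega$ and the strength of the noise are arbitrary. A change of the units of productivity, time and labour reduces that model to this one.

A \emph{policy} consists, for each $\ell$, of a filtered probability space with a Brownian motion $B_\ell$, a progressively measurable $\tilde a_\ell\geq0$ with $\E\int_0^Tc(\tilde a_\ell)\,dt<\infty$ for all $T$, and an adapted solution $Z_\ell$ of~\eqref{eq:sde}. It is \emph{stationary} if the law of each $(Z_\ell(t),\tilde a_\ell(t))$ does not depend on $t$. With $p=1/(1-\gamma)$, the Hamiltonian is
\[
H(u)=\sup_{a\geq0}\big(au-c(a)\big)=(1-\gamma)(\gamma/w)^{p-1}\max(u,0)^p .
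\]
At the maximiser $a=H'(u)$ we have $H(u)=au/p$. Under~\eqref{H}, $1<p\le2$.

\subsubsection*{Consumers}
Output is $Q(t)=\sum_\ell A_\ell\,\E Z_\ell(t)^\alpha$, where $\alpha\in(0,1)$. Consumers value it at $U(Q)$, where $U\in C^1((0,1])$ is concave, $U'>0$ and $U(0)=U(0+)$. A firm with productivity $z$ earns $Pz^\alpha$, with $P=U'(Q)$. A linear $U$ gives the fixed price of the analysis in~\cite{BDMM}, and $U=\log$ gives the endogenous price of the simulations there. Subsidies are financed by lump--sum transfers, so the flow of welfare is
\[
W(t)=U(Q(t))-\sum_\ell A_\ell\,\E\, c(\tilde a_\ell(t)).
\]

\subsubsection*{The market}
Suppose that firms discount at rate $\rho>0$ and that sector $\ell$ receives a subsidy $\tau_\ell z$, that is, $\tau_\ell$ per unit produced. A \emph{stationary equilibrium} is a classical solution of
\begin{equation}\label{eq:mfg}
\begin{gathered}
V_\ell''+k_\ell V_\ell'+H(V_\ell')+Pz^\alpha+\tau_\ell z=\rho V_\ell,\qquad V_\ell'(0)=V_\ell'(1)=0,\\
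m_\ell'=\big(k_\ell+H'(V_\ell')\big)m_\ell,\quad\int m_\ell=1,\quad k_\ell=\sum_jS_{\ell j}\int zm_j,\quad P=U'\Big(\sum_\ell A_\ell\int z^\alpha m_\ell\Big).
\end{gathered}
\end{equation}
Integrals without limits are over $\Omega$. For $\tau=0$ this is the MFG of~\cite{BDMM}. We also allow $\rho=0$, in which case $\rho V_\ell$ stands for an unknown constant.

\section{The planner's problem}
\subsection{Problem formulation}
For numbers $k,\tau\geq0$ and $P>0$, put $R(z)=Pz^\alpha+\tau z$. The auxiliary Hamilton--Jacobi--Bellman (HJB) equation, written for the marginal value $u$ of productivity, is
\begin{equation}\label{eq:aux}
u'+ku+H(u)+R=\lambda,\qquad u(0)=u(1)=0.
\end{equation}
By Lemma~\ref{lem:hjb} below it has a unique solution $(u,\lambda)$. We associate with it
\begin{equation}\label{eq:defs}
a=H'(u),\quad b=k+a,\quad m(z)\propto e^{\int_0^zb},\quad\int m=1,\quad x=\int zm,\quad y=\int um .
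\end{equation}
Thus $x$ is mean productivity and $y$ is the marginal value of the incoming spillover.

\begin{definition}
The \emph{planner's system} for $(k,\tau,P)\in[0,\infty)^{2L}\times(0,\infty)$ is
\begin{equation}\label{eq:planner}
k_\ell=\sum_jS_{\ell j}x_j,\qquad A_j\tau_j=\sum_\ell A_\ell S_{\ell j}y_\ell,\qquad P=U'\Big(\sum_\ell A_\ell\int z^\alpha m_\ell\Big),
\end{equation}
where the quantities with index $\ell$ are given by~\eqref{eq:aux}--\eqref{eq:defs} with data $(k_\ell,\tau_\ell,P)$.
\end{definition}

We mark a solution with a star. The feedback $\tilde a_\ell=a_\ell^*(Z_\ell)$, started from the densities $m_\ell^*$, is a stationary policy. We call its output $Q^*$ and its welfare $W^*$. The same feedback defines a policy for any initial laws, by Girsanov's theorem and a standard contraction argument. The distance of an arbitrary policy from it is measured by
\[
\mathcal D(t)=\sum_\ell\Big(\E\big|\tilde a_\ell(t)-a^*_\ell(Z_\ell(t))\big|^{1/\gamma}+\big|\tilde k_\ell(t)-k_\ell^*\big|^2\Big).
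\]

\subsection{Existence, uniqueness and optimality}
\begin{theorem}\label{thm:main}
Assume~\eqref{H}, and let $L,A,S,w,U$ be arbitrary.
\begin{enumerate}
\item The planner's system has exactly one solution.
\item There are $\kappa,C>0$, depending only on the data, such that for every policy and every $T\geq0$
\begin{equation}\label{eq:main}
\int_0^T\big(W(t)-W^*\big)\,dt+\kappa\int_0^T\mathcal D(t)\,dt\le C .
\end{equation}
\item For any initial laws with $Q(0)>0$ there is a $C'$ such that the feedback $a^*$ satisfies $\int_0^T(W(t)-W^*)\,dt\geq-C'$ for every $T\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
A solution of~\eqref{eq:planner} is found by Brouwer's theorem. Given a policy, write $\tilde k_\ell=s_\ell k_\ell^*$ and $\E Z_\ell=\theta_\ell x_\ell^*$. We credit sector $\ell$ with $\frac12\tau_\ell^*x_\ell^*(\theta_\ell^2-1)$ for the knowledge it supplies, and charge it $\frac12k_\ell^*y_\ell^*(s_\ell^2-1)$ for the knowledge it receives. On any network the total credit is at least the total charge. It therefore suffices to show that, with these transfers, no sector gains more than a constant by leaving its steady state. This is Proposition~\ref{prop:sector}. It follows from a weighted energy estimate for a time--dependent HJB equation. The weight is built in Lemma~\ref{lem:weight}, and Proposition~\ref{prop:pointwise} shows that all the error terms are absorbed by a Hardy inequality.
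\end{proof}

\begin{corollary}\label{cor:discount}
Assume~\eqref{H} and fix initial laws with $Q(0)>0$. The largest long--run average welfare is $W^*$, and $a^*$ attains it. For every $\rho>0$, no policy exceeds the discounted welfare $\int_0^\infty e^{-\rho t}W\,dt$ of $a^*$ by more than $C+C'$. A policy that does at least as well as $a^*$ for this criterion satisfies $\int_0^\infty e^{-\rho t}\mathcal D\,dt\le(C+C')/\kappa$.
\end{corollary}
\begin{proof}
Divide the inequalities in parts (2) and (3) by $T$, or integrate them against $\rho e^{-\rho T}dT$.
\end{proof}

Up to and including Proposition~\ref{prop:sector}, we assume~\eqref{H} and consider one sector with fixed $(k,\tau,P)$. The positive constants $\kappa$ and $C$ may change from line to line.

\subsubsection*{The auxiliary HJB equation}
\begin{lemma}\label{lem:sign}
Let $d\in C(\bar\Omega)\cap C^1(\Omega)$ solve $d'+\tilde bd=f$, with $\tilde b\in C(\bar\Omega)$. If $d(0),d(1)\geq0$, and for some $z_1\in[0,1]$ we have $f\geq0$ on $(0,z_1)$ and $f\le0$ on $(z_1,1)$, then $d\geq0$. If $d(0)=d(1)=0$ and $f$ is non--increasing and not constant, then $d>0$ in $\Omega$.
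\end{lemma}
\begin{proof}
The function $d\,e^{\int_0^z\tilde b}$ first increases and then decreases. In the second case it does so strictly near both ends.
\end{proof}

\begin{lemma}\label{lem:hjb}
Equation~\eqref{eq:aux} has a unique solution, which is a $C^1$ function of $(k,\tau,P)$. It has the following properties, where $\xi=-u'$.
\begin{enumerate}
\item $u>0$ in $\Omega$, $u'(0)>0>u'(1)$, and $\xi'=R'-b\xi$.
\item There is a $z_0\in\Omega$ with $\xi<0$ on $[0,z_0)$ and $\xi>0$ on $(z_0,1]$. Both $u$ and $b$ are concave on $[0,z_0]$, and $H(\max u)\le P+\tau$.
\item $u'+bu=\lambda-R+c(a)$. Hence $\lambda=\int(R-c(a))m$ and $y=\Cov_m(z,R-c(a))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the equation as $u'+\tilde bu=\lambda-R$, with $\tilde b=k+H(u)/u\geq0$. The solution with $u(0)=0$ exists on $[0,1]$, and $\partial_\lambda u(1)>0$. Moreover $u(1)<0$ for $\lambda=R(0)$ and $u(1)>0$ for $\lambda=R(1)$. So there is exactly one admissible $\lambda$, it lies in $(R(0),R(1))$, and the implicit function theorem applies. Property (1) follows from Lemma~\ref{lem:sign} and by differentiating~\eqref{eq:aux}.

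Wherever $\xi\le0$ we have $\xi'>0$. This gives $z_0$ and the concavity of $u$ on $[0,z_0]$. The concavity of $b$ follows because $H'$ is increasing and concave on $[0,\infty)$. The bound on $H(\max u)$ is~\eqref{eq:aux} at $z_0$. For (3), use $au=H(u)+c(a)$, and integrate $(mu)'=m(u'+bu)$ against $1$ and $z$.
\end{proof}

On $[z_0,1]$ we split $\xi=\xi_1+\xi_2$ into the parts due to sales and to the subsidy:
\[
\xi_1(z)=\frac{\alpha P}{m(z)}\int_{z_0}^zt^{\alpha-1}m(t)\,dt,\qquad\xi_2(z)=\frac\tau{m(z)}\int_{z_0}^zm(t)\,dt .
\]

\begin{lemma}\label{lem:shape}
On $(z_0,1)$ we have $\xi_2'=\tau-b\xi_2\geq0$ and $-\xi_1'\le\min\big(\frac3{13}b,\frac7{10z}\big)\,\xi_1$.
\end{lemma}
\begin{proof}
Since $b$ decreases on $[z_0,1]$, we have $m(t)/m(z)\le e^{-b(z)(z-t)}$ for $z_0\le t\le z$. This gives $b\xi_2\le\tau$. As $\alpha\geq\frac12$, it also gives $b\xi_1\le\alpha Pz^{\alpha-1}\mu(zb)$, where
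\begin{equation}\label{eq:mu}
\mu(X)=X\int_0^1e^{-X(1-t)}t^{-1/2}\,dt .
\end{equation}
So $-\xi_1'=b\xi_1-\alpha Pz^{\alpha-1}\le b\xi_1(1-1/\mu(zb))$. Lemma~\ref{lem:dawson} states that $\mu<\frac{13}{10}$ and $X(1-1/\mu(X))<\frac7{10}$, which completes the proof.
\end{proof}

\subsubsection*{The stationary density}
For a continuous increasing function $f$, put $\chi_f(z)=m(z)^{-1}\int_0^z\big(\int fm-f(t)\big)m(t)\,dt\geq0$. We write $\chi$ for the case $f(z)=z$. Note that $\int\chi m=\Var_m(z)$.

\begin{lemma}\label{lem:fp}
We have $k\max\chi<x$, $\;k\Var_m(z)\le x/2$ and $\int b\chi m<x$.
\end{lemma}
\begin{proof}
Let $F(z)=\int_0^zm$. Since $m$ increases, $x\geq\frac12$ and $m\chi\le F\,(x-z/2)$. From $m'\geq km$ we get $kF\le m$. Hence $k\chi\le x-z/2$, which gives the first two claims because $\chi$ attains its maximum in $\Omega$.

The third claim follows from $bF<2m$. To prove this for $0<z\le z_0$, note that concavity gives $b(t)\geq b(z)t/z$ for $t\le z$, and so $m(t)\le m(z)e^{-b(z)(z-t)/2}$. For $z>z_0$, use $(2m-bF)'=bm-b'F\geq0$.
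\end{proof}

\subsubsection*{Construction of a weight}
We would like a weight $g$ with $g\xi=m$, since this cancels the error terms in the energy estimate. That is impossible where $\xi\le0$, and the nonlinear terms also restrict $g'/g$. We therefore let $g$ follow $m/\xi$ as closely as two bounds on $g'/g$ allow. Put
\[
h=\frac ap=\frac{H(u)}u,\qquad\delta=\frac{p-1}{p+1}\le\frac13,\qquad\bar\beta=k+\frac{2a}{p+1}=k+(1+\delta)h=b-\delta a .
\]
Then $\frac23b\le\bar\beta\le b$.

\begin{lemma}\label{lem:weight}
There is a positive Lipschitz function $g$ on $[0,1]$ such that $\beta=g'/g$, $n=m/g$ and $\omega=n-\xi$ have the following properties.
\begin{enumerate}
\item $\omega(1)=0$ and $b/3\le\beta\le\bar\beta$ almost everywhere. Moreover $\beta=b/3$ on $\{\omega>0\}$ and $\beta=\bar\beta$ on $\{\omega<0\}$.
\item At points of $\Omega$ where $\omega>0$,
\[R'\geq bn-\frac{\max(\xi,0)^2}{16u}.\]
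\item At points of $\Omega$ where $\omega<0$, we can write $-\omega/u=e_1+th$ with
\[
0\le t\le\delta,\qquad0\le e_1\le\min\Big(\frac3{13}(k+h),\frac7{10z}\Big),\qquad e_1^2\le\frac{49}{170}\frac{\xi_1}{zu}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Property (1): Starting from $g_\epsilon(1)=m(1)/\xi(1)$, solve backwards
\[
(\log g_\epsilon)'=\tfrac b3+\big(\bar\beta-\tfrac b3\big)\min\big(1,\epsilon^{-1}\max(\xi-m/g_\epsilon,0)\big).
\]
The functions $\log g_\epsilon$ are uniformly Lipschitz, and any uniform limit as $\epsilon\to0$ has the required properties. Note that $n'=(b-\beta)n\geq0$ and that $\omega>0$ on $[0,z_0]$.

Property (2): First let $z\geq z_0$, and let $z_1$ be the first zero of $\omega$ to the right of $z$. Put $I=\int_z^{z_1}b$ and $\vartheta=1-u(z_1)/u(z)\in(0,1]$. Functions outside integrals are evaluated at $z$. On $(z,z_1)$ we have $n'=\frac23bn$. Integrating the derivative of $n^2-\xi^2$, and using that $R'$ decreases, we find
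\[
n^2-\xi^2=\int_z^{z_1}\big(2\xi R'-\tfrac43bn^2-2b\xi^2\big)\le2\vartheta uR'-n^2\big(e^{4I/3}-1\big)-2\int_z^{z_1}b\xi^2 .
\]
Since $b$ is a non--negative concave function of $u$, we have $\int_z^{z_1}b\xi\geq\frac12\vartheta(2-\vartheta)bu$. The inequality $\xi^2\geq2\zeta\xi-\zeta^2$, with the constant $\zeta=n(z)/(2-\vartheta)$, now gives
\[
2\vartheta u(R'-bn)\geq n^2-\xi^2+n^2\Big(e^X-1-\frac{3X}{2(2-\vartheta)^2}\Big),\qquad X=\tfrac43I .
\]
By convexity, $\frac32(2-\vartheta)^{-2}\le1+\vartheta/2$ on $[0,1]$. So the last bracket is at least $(X^2-\vartheta X)/2\geq-\vartheta/8$. As $n>\xi\geq0$, the right--hand side is at least $\vartheta(\frac78n^2-\xi^2)\geq-\vartheta\xi^2/8$, which is the claim. In particular $R'\geq bn$ at $z_0$. This extends to $z<z_0$, where $bn$ is increasing and $R'$ is decreasing.

Property (3): Here $z>z_0$. Define $z_1$ as before, and put $E=\max(\xi_1(z)-\xi_1(z_1),0)$. On $(z,z_1)$ we have $n'=\delta an\le\delta a\xi=-\delta\,(H(u))'$ and $\xi_2'\geq0$. Therefore
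\[
-\omega(z)=\int_z^{z_1}(n'-\xi')\le\delta H(u)+E ,
\]
and it suffices to prove the bounds on $e_1$ for $E/u$. Lemma~\ref{lem:shape} gives
\[
E\le\frac3{13}\int_z^1b\xi=\frac3{13}(k+h)u,\qquad E\le\frac7{10z}\int_z^1\xi=\frac{7u}{10z}.
\]
It also gives $\xi_1(z\eta)\geq\xi_1(z)\eta^{-7/10}$ for $1\le\eta\le1/z$. Hence $u\geq z\xi_1\int_1^{1/z}\eta^{-7/10}d\eta$, and by the Cauchy--Schwarz inequality
\[
E^2\le\xi_1^2\Big(\frac7{10}\int_1^{1/z}\eta^{-17/10}d\eta\Big)^2\le\frac{49}{100}\xi_1^2\int_1^{1/z}\eta^{-7/10}d\eta\int_1^\infty\eta^{-27/10}d\eta\le\frac{49}{170}\frac{u\xi_1}z.\qedhere
\]
\end{proof}

Put $N=1+z\beta+z\omega/u$. Since $m=g(\omega-u')$, integration by parts gives
\begin{equation}\label{eq:xy}
x=\int guN,\qquad y=\int gu\big(\omega+\tfrac12\beta u\big).
\end{equation}

\subsubsection*{A pointwise inequality}
For $\sigma\geq-1$ define
\[
d_p(\sigma)=\frac{(1+\sigma)^p-1}p-\sigma,\qquad q_p(\sigma)=\sigma^2\int_0^1\eta(1+\sigma\eta)^{p-1}d\eta .
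\]
As $1<p\le2$, we have $|d_p'(\sigma)|\le|\sigma|$, and $d_p''\geq p-1$ on $(-1,0]$. Also $q_p/\sigma^2$ is increasing, with values $\frac1{p(p+1)}$ at $-1$ and $\frac12$ at $0$. Consequently
\begin{equation}\label{eq:dq}
\begin{aligned}
&0\le d_p\le\tfrac12\sigma^2,&&d_p\geq\tfrac{p-1}2\sigma^2\quad\text{if }\sigma\le0,\\
&q_p\geq\tfrac1{2(p+1)}\sigma^2\geq\tfrac16\sigma^2,\qquad&&q_p\geq\tfrac12\sigma^2\quad\text{if }\sigma\geq0 .
\end{aligned}
\end{equation}
The error terms of the energy estimate, and the Hardy potential that will absorb them, are
\begin{align*}
\mathcal I&=\frac\omega u\Big[k(s-1)\sigma-\frac k2(s-1)^2+ad_p\Big]-\beta\Big[\frac k4(s-1)^2+\frac{sk}2\sigma^2+aq_p-\frac\beta4\sigma^2\Big],\\
\mathcal H&=\frac{3\xi'}{5u}+\frac6{25}\Big(\frac\xi u+\frac1z\Big)^2=-\frac{\phi_0''}{\phi_0},\qquad\phi_0=u^{3/5}z^{2/5}.
\end{align*}

\begin{proposition}\label{prop:pointwise}
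For almost every $z\in\Omega$ we have $N\geq1$ and, for all $s\geq\frac12$ and $\sigma\geq-1$,
\begin{equation}\label{eq:pointwise}
\mathcal I+\frac\tau{2uN}\sigma^2\le\mathcal H\sigma^2 .
\end{equation}
On $[z_0/2,z_0]$ the two sides differ by at least $\kappa\big(\sigma^2+k(s-1)^2\big)$.
\end{proposition}
\begin{proof}
Put $r=z\xi/u$, $\hat\beta=z\beta$ and $\hat\omega=z\omega/u$, so that $N=1+\hat\beta+\hat\omega$. The concavity of $u$ on $[0,z_0]$ gives $r\geq-1$. We use $\tau\le R'$ in the first two cases.

\emph{Case 1: $\omega>0$.} Here $\beta=b/3$. By~\eqref{eq:dq} the first bracket in $\mathcal I$ is at most $b\sigma^2/2$, and $\frac{sk}2\sigma^2+aq_p\geq b\sigma^2/6$. Therefore
\[
\mathcal I\le\Big(\frac{b\omega}{2u}-\frac{b^2}{36}\Big)\sigma^2-\frac{bk}{12}(s-1)^2 .
\]
Let $\eta=1+r\geq0$ and $\Delta=z^2(R'-bn)/u$. Lemma~\ref{lem:weight}(2) gives $\Delta\geq-\eta^2/16$. We have $z^2\xi'/u=\Delta+3\hat\beta\hat\omega$ and $z^2R'/u=\Delta+3\hat\beta(r+\hat\omega)$. Hence
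\begin{align*}
2Nz^2\Big(\mathcal H-\frac{b\omega}{2u}+\frac{b^2}{36}\Big)-\frac{z^2R'}u
&=\big(\tfrac65N-1\big)\Delta+N\big(\tfrac{12}{25}\eta^2+\tfrac12\hat\beta^2+\tfrac35\hat\beta\hat\omega\big)-3\hat\beta(r+\hat\omega)\\
&\geq(1+\hat\omega+\hat\beta)\big(0.4\eta^2+0.5\hat\beta^2+0.6\hat\beta\hat\omega\big)-3\hat\beta(\eta+\hat\omega-1).
\end{align*}
Since $0.4\eta^2+0.5\hat\beta^2\geq0.88\,\eta\hat\beta$, this is at least $\hat\beta$ times
\begin{multline*}
(1+\hat\omega)(0.88\eta+0.6\hat\omega)+0.4\eta^2-3(\eta+\hat\omega-1)\\
=0.4(\eta+1.1\hat\omega-2.65)^2+0.116\hat\omega^2-0.068\hat\omega+0.191>0.18 .
\end{multline*}
This proves~\eqref{eq:pointwise}. It also proves the last statement, because on $[z_0/2,z_0]$ we have $\omega>0$, $b\geq\kappa$ and $N\le C$.

\emph{Case 2: $\omega=0$.} By~\eqref{eq:dq}, $\mathcal I\le-\frac14\beta(\bar\beta-\beta)\sigma^2\le0$. Almost everywhere on this set $\omega'=0$, so $\xi'=(b-\beta)\xi$ and $R'=(2b-\beta)\xi$. Put $\eta=z(b-\beta)\in[0,2\hat\beta]$. Using $r>0$ and $(1+r)^2\geq4r$, we get
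\[
2Nz^2\mathcal H-\frac{z^2R'}u\geq r\Big[(1+\hat\beta)\big(\tfrac65\eta+\tfrac{48}{25}\big)-2\eta-\hat\beta\Big]\geq r\big[\tfrac35\eta^2-\tfrac45\eta+\tfrac{48}{25}\big]>0 .
\]

\emph{Case 3: $\omega<0$.} Here $\beta=\bar\beta$. Write $e=-\omega/u=e_1+th$ as in Lemma~\ref{lem:weight}(3). Then
\[
\beta-2e\geq\tfrac7{13}k+\big(\tfrac7{13}-\delta\big)h\geq\tfrac7{13}k+\tfrac16h>0 ,
\]
and in particular $N=1+z(\beta-e)\geq1$. We first show that
\begin{equation}\label{eq:lag}
\mathcal I\le\tfrac{13}7e_1^2\sigma^2 .
\end{equation}
We have $\mathcal I=\mathcal I_1-\mathcal I_2$, where
\[
\mathcal I_1=-ke(s-1)\sigma-\frac k4(\beta-2e)(s-1)^2,\qquad\mathcal I_2=ead_p+\frac{\beta k}4(2s-1)\sigma^2+\beta a\Big(q_p-\frac{\sigma^2}{2(p+1)}\Big).
\]
Each of the three terms of $\mathcal I_2$ is non--negative. Maximising over $s$, and then using the Cauchy--Schwarz inequality and $t\le\frac13$, gives
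\[
\mathcal I_1\le\frac{ke^2}{\beta-2e}\sigma^2\le\big(\tfrac{13}7e_1^2+6t^2kh\big)\sigma^2\le\big(\tfrac{13}7e_1^2+2tkh\big)\sigma^2 .
\]
If $\sigma\geq0$, the third term of $\mathcal I_2$ is at least $\frac{p^2}{2(p+1)}kh\sigma^2\geq2\delta kh\sigma^2$, because $p^2\geq4(p-1)$. If $\sigma<0$ and $s\le1$, then $\mathcal I_1\le0$. If $\sigma<0$ and $s>1$, we use $\frac12p(p-1)\geq\delta\geq t$ in the first two terms of $\mathcal I_2$ to get
\[
\mathcal I_2\geq\Big(t^2h^2+\frac{k^2}4+\frac{1+t}4kh\Big)\sigma^2\geq\frac{1+5t}4kh\sigma^2\geq2tkh\sigma^2 .
\]
So~\eqref{eq:lag} holds in all cases.

Now put $r_i=z\xi_i/u\geq0$ and $K=\frac6{25}(1+r)^2/r\geq\frac{24}{25}$. By Lemma~\ref{lem:shape} and Lemma~\ref{lem:weight}(3),
\[
z^2\big(\mathcal H-\tfrac{13}7e_1^2\big)\geq\frac35\frac{z^2\xi_2'}u+Kr-\Big(\frac{21}{50}+\frac{91}{170}\Big)r_1\geq\frac35\frac{z^2\xi_2'}u+Kr_2 ,
\]
since $\frac{21}{50}+\frac{91}{170}<\frac{24}{25}$. On the other hand $z^2\tau/u=z^2\xi_2'/u+zb\,r_2$. As $\xi_2'\geq0$ and $N\geq1$, it remains to prove that $2KN\geq zb$.

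From $ze\le\frac7{10}+\delta zh$ we get $N\geq\frac3{10}+z(k+h)\geq\frac3{10}+\frac12zb$. This is enough if $r\geq\frac32$, since then $K\geq1$. If $r\le\frac32$, then $ze\le r$ also gives $N\geq\frac23zb-\frac12$. Averaging the two bounds with weights $\frac58$ and $\frac38$ gives $N\geq\frac9{16}zb$, and so $2KN\geq\frac{27}{25}zb$.
\end{proof}

\subsubsection*{The inequality for one sector}
\begin{proposition}\label{prop:sector}
There are $\kappa,C>0$ with the following property. Let $T>0$, and let $s:[0,T]\to[\frac12,\infty)$ be H\"older continuous. Let $Z$ be reflected in $\bar\Omega$ with $dZ=(\tilde a+sk)\,dt+\sqrt2\,dB$, where $\tilde a\geq0$ and $\E\int_0^Tc(\tilde a)\,dt<\infty$. Put $\theta(t)=\E Z(t)/x$ and $\pi=\int(Pz^\alpha-c(a))m$. Then
\begin{multline}\label{eq:sector}
\int_0^T\Big(\E\big[PZ^\alpha-c(\tilde a)\big]-\pi+\frac{\tau x}2(\theta^2-1)-\frac{ky}2(s^2-1)\Big)dt\\
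+\kappa\int_0^T\Big(\E|\tilde a-a(Z)|^{1/\gamma}+k(s-1)^2\Big)dt\le C .
\end{multline}
\end{proposition}
\begin{proof}
\emph{Step 1: the time--dependent HJB equation.} Since $\E\int_0^T\tilde a^2dt<\infty$, the function $\theta$ is $\frac12$--H\"older continuous. Let $V(z)=\int_0^zu$, and consider
\[
\tilde V_t+\tilde V''+sk\tilde V'+H(\tilde V')+Pz^\alpha+\theta\tau z=\lambda,\qquad\tilde V'|_{z=0,1}=0,\qquad\tilde V(T,\cdot)=V .
\]
If $H'$ is truncated at a large level, Schauder theory~\cite{Lieberman} gives a solution in $C^{1,2}([0,T]\times\bar\Omega)$. Its derivative $\tilde u=\tilde V'$ vanishes at $z=0,1$ and is a weak solution of
\[
\tilde u_t+\tilde u''+\big(sk+H'(\tilde u)\big)\tilde u'+\alpha Pz^{\alpha-1}+\theta\tau=0 .
\]
The drift is non--negative, so the maximum principle gives $0\le\tilde u\le M(1+T-t)-Pz^{1+\alpha}/(1+\alpha)$, with $M$ independent of the truncation. The truncation can therefore be removed.

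\emph{Step 2: two identities.} Put $D=\tilde V-V$, $v=D'$, $\sigma=v/u\geq-1$ and $\phi=\sqrt g\,v$. Define
\begin{align*}
G&=(s-1)kv+H(u+v)-H(u)-av=u\big[k(s-1)\sigma+ad_p(\sigma)\big],\\
\mathcal Q&=\int_0^v\eta\big(sk+H'(u+\eta)\big)d\eta=u^2\big[\tfrac12sk\sigma^2+aq_p(\sigma)\big].
\end{align*}
Subtracting~\eqref{eq:aux} from the equation for $\tilde V$ gives
\begin{equation}\label{eq:D}
-D_t=v'+bv+G+(s-1)ku+(\theta-1)\tau z .
\end{equation}
Since $\int m(v'+bv)=\int(mv)'=0$, we have
\begin{equation}\label{eq:first}
-\frac d{dt}\int Dm=\int Gm+(s-1)ky+(\theta-1)\tau x .
\end{equation}
Next we differentiate~\eqref{eq:D} in $z$ and test with $gv$. This is legitimate because $v\in L^2(0,T;H^1_0)$, $v_t\in L^2(0,T;H^{-1})$ and $g$ is Lipschitz. Direct differentiation shows that
\[
v\,\partial_z\big[bv+G+(s-1)ku\big]=\partial_z\mathcal Q-\xi G,\qquad(gv)'v'=\phi'^2-\tfrac14\beta^2\phi^2 .
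\]
Hence, for almost every $t$,
\begin{equation}\label{eq:second}
-\frac12\frac d{dt}\int gv^2=-\int\phi'^2+\int g\big(\tfrac14\beta^2v^2-\beta\mathcal Q-\xi G\big)+(\theta-1)\tau\int gv .
\end{equation}

\emph{Step 3: the energy estimate.} By~\eqref{eq:xy} and the Cauchy--Schwarz inequality,
\begin{align*}
(s-1)ky&=\frac{ky}2(s^2-1)-\frac k2(s-1)^2\int gu\big(\omega+\tfrac12\beta u\big),\\
(\theta-1)\tau\Big(x+\int gv\Big)&\le\frac{\tau x}2(\theta^2-1)+\frac\tau{2x}\Big(\int gv\Big)^2\le\frac{\tau x}2(\theta^2-1)+\int\frac{\tau\phi^2}{2uN}.
\end{align*}
Let $\mathcal L=\int Dm+\frac12\int gv^2$. Adding~\eqref{eq:first} and~\eqref{eq:second}, and using $m-g\xi=g\omega$, we obtain
\[
-\mathcal L'\le\frac{ky}2(s^2-1)+\frac{\tau x}2(\theta^2-1)-\int\phi'^2+\int gu^2\Big(\mathcal I+\frac\tau{2uN}\sigma^2\Big).
\]
The function $\phi$ is Lipschitz and vanishes at both ends, and $|\phi_0'/\phi_0|\le C/(z(1-z))$. So the ground state identity $\int\phi'^2=\int\mathcal H\phi^2+\int\phi_0^2|(\phi/\phi_0)'|^2$ holds. Proposition~\ref{prop:pointwise} now yields
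\begin{equation}\label{eq:L}
-\mathcal L'+\kappa\big(\mathcal E+k(s-1)^2\big)\le\frac{ky}2(s^2-1)+\frac{\tau x}2(\theta^2-1),
\end{equation}
where $\mathcal E=\int\phi_0^2|(\phi/\phi_0)'|^2+\int_{z_0/2}^{z_0}\phi^2$.

The quantity $\mathcal E$ controls the change in the feedback. Indeed $\phi_0$ is comparable to $z(1-z)^{3/5}$, so the Cauchy--Schwarz inequality gives
\[
v^2\le C\mathcal E\,\phi_0^2\Big(1+\Big|\int_{z_0}^z\phi_0^{-2}\Big|\Big)\le C\mathcal Eu .
\]
Since $|(1+\sigma)^{p-1}-1|\le\min(|\sigma|,|\sigma|^{p-1})$ and $p\le2\le1/\gamma$, it follows that
\begin{equation}\label{eq:feedback}
|H'(\tilde u)-a|^{1/\gamma}\le Cu^p\min\big(|\sigma|^{1/\gamma},|\sigma|^p\big)\le Cu\sigma^2\le C\mathcal E .
\end{equation}

\emph{Step 4: verification.} Let $\Gamma=H(\tilde u)-\tilde a\tilde u+c(\tilde a)$, evaluated along $Z$. As $\tilde u\geq0$ and $1/\gamma\geq2$, uniform convexity of $c$ gives $\Gamma\geq\kappa|\tilde a-H'(\tilde u)|^{1/\gamma}$. By Lemma~\ref{lem:hjb}(3), $\lambda=\pi+\tau x$. So It\^o's formula gives
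\[
\int_0^T\Big(\E\big[PZ^\alpha-c(\tilde a)+\Gamma\big]-\pi+\tau x(\theta^2-1)\Big)dt=\E\tilde V(0,Z(0))-\E V(Z(T))\le\mathcal L(0)+C .
\]
The last step uses $\max D\le\int Dm+\int|v|\le\mathcal L+\frac12\int g^{-1}$. Since $\mathcal L(T)=0$, we can bound $\mathcal L(0)$ by integrating~\eqref{eq:L}. Together with~\eqref{eq:feedback} this gives~\eqref{eq:sector}. None of the constants in Steps 3 and 4 depends on $T$, $s$ or the control.
\end{proof}

\subsubsection*{The fixed point problem and the network}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} Every density in~\eqref{eq:defs} is increasing, so $x$ and $\int z^\alpha m$ lie in $[\frac12,1)$. By Lemma~\ref{lem:hjb}(2), $y\le C(P+\tau)^{1/p}$, with $C$ depending only on $w$ and $\gamma$. Since $p>1$, the equations~\eqref{eq:planner} define a continuous map of $[0,M]^{2L}\times[U'(1),U'(\frac12)]$ into itself for $M$ large. Brouwer's theorem gives a solution. We fix one, and drop the stars from its components.

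\emph{Part (2).} The drift in~\eqref{eq:sde} is non--negative, so $Z_j$ dominates a driftless reflected Brownian motion started at $0$. The mean of that process tends to $\frac12$, and $x_j<1$. Hence there is a $t_0$, independent of the policy, such that $\theta_j(t)=\E Z_j(t)/x_j\geq\frac12$ for all $j$ and all $t\geq t_0$. For $\kappa$ small, $W+\kappa\mathcal D\le C$ at all times. So we need only consider the interval $[t_0,T]$.

If $k_\ell=0$, then row $\ell$ of $S$ vanishes and we set $s_\ell=1$. Otherwise we set $s_\ell=\tilde k_\ell/k_\ell=\sum_j(S_{\ell j}x_j/k_\ell)\theta_j$. This is a convex combination of the $\theta_j$, so it is H\"older continuous and at least $\frac12$. Jensen's inequality and the second equation of~\eqref{eq:planner} give
\begin{equation}\label{eq:jensen}
\sum_\ell A_\ell k_\ell y_\ell(s_\ell^2-1)\le\sum_{\ell,j}A_\ell y_\ell S_{\ell j}x_j(\theta_j^2-1)=\sum_jA_j\tau_jx_j(\theta_j^2-1).
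\end{equation}
The concavity of $U$ gives $W-W^*\le\sum_\ell A_\ell\big(\E[PZ_\ell^\alpha-c(\tilde a_\ell)]-\pi_\ell\big)$. We apply Proposition~\ref{prop:sector} to each sector on $[t_0,T]$, multiply by $A_\ell$ and sum. By~\eqref{eq:jensen}, the result implies~\eqref{eq:main}.

\emph{Uniqueness.} Given two solutions, apply~\eqref{eq:main} for each to the stationary policy of the other, and let $T\to\infty$. The two values of $W^*$ coincide, and then $\mathcal D=0$. So the solutions have the same $a_\ell$ and $k_\ell$, and hence the same $u_\ell$ and $m_\ell$. By~\eqref{eq:planner} they have the same $\tau$ and $P$.

\emph{Part (3).} Let $f(z)$ be $z$ or $z^\alpha$. Let $\psi(t,z)$ be the mean of $f$ at time $t$ for the reflected diffusion with drift $b_\ell$ started at $z$. Then $\psi'\geq0$, and $\psi\to\int fm_\ell$ uniformly and exponentially fast. Integrating the backward equation in time shows that $\int_0^\infty\psi'\,dt=\chi_{f}$, computed for sector $\ell$. Under the feedback policy, It\^o's formula gives
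\[
\E f(Z_\ell(t))=\E\psi(t,Z_\ell(0))+\int_0^t\big(\tilde k_\ell(t')-k_\ell\big)\,\E\psi'(t-t',Z_\ell(t'))\,dt' .
\]
Put $M_T=\max_jx_j^{-1}\int_0^T|\E Z_j-x_j|\,dt$. Then $\int_0^T|\tilde k_\ell-k_\ell|\,dt\le k_\ell M_T$, and therefore
\[
\int_0^T\Big|\E f(Z_\ell)-\int fm_\ell\Big|\,dt\le C+k_\ell M_T\max\chi_f .
\]
Taking $f(z)=z$ and using $k_\ell\max\chi<x_\ell$ from Lemma~\ref{lem:fp}, we see that $M_T$ is bounded. Taking $f(z)=z^\alpha$ then shows that $Q-Q^*$ is integrable on $(0,\infty)$. So is $U(Q)-U(Q^*)$, since $\inf_tQ(t)>0$ by comparison with the driftless process. Finally, It\^o's formula for $\int_0^zu_\ell$ and Lemma~\ref{lem:hjb}(3) give
\[
\int_0^T\Big(\E c(a_\ell(Z_\ell))-\int c(a_\ell)m_\ell\Big)dt=\int_0^T\Big(\E R_\ell(Z_\ell)-\int R_\ell m_\ell-(\tilde k_\ell-k_\ell)\,\E u_\ell(Z_\ell)\Big)dt+O(1),
\]
which is bounded in $T$.
\end{proof}

\section{Policy implications}
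\subsection{Under--investment and optimal subsidies}
Define $M_{j\ell}=A_\ell S_{\ell j}/A_j$. Let $\Sigma$ be the diagonal matrix of the variances of productivity at the optimum, and let $\Pi$ be the vector of covariances between productivity and unsubsidised profit:
\[
\Sigma_{\ell\ell}=\Var_{m_\ell^*}(z),\qquad\Pi_\ell=\Cov_{m_\ell^*}\big(z,\,P^*z^\alpha-c(a_\ell^*)\big).
\]

\begin{theorem}\label{thm:subsidy}
Assume~\eqref{H}. The following statements hold on every network.
\begin{enumerate}
\item The spectral radius of $M\Sigma$ is at most $\frac12$, and
\begin{equation}\label{eq:katz}
\tau^*=\sum_{i=0}^\infty(M\Sigma)^iM\,\Pi .
\end{equation}
We have $\tau_j^*>0$ exactly when column $j$ of $S$ is non--zero.
\item If $\rho=0$, the social optimum is the only stationary equilibrium with subsidy $\tau^*$.
\item Let $\rho\geq0$. Every stationary equilibrium without subsidy has output at most $Q^*$, and strictly less if $\rho>0$ or $S\ne0$. If $U$ is linear, its densities $\bar m_\ell$ are such that $m_\ell^*/\bar m_\ell$ is non--decreasing in every sector.
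\item For every $\rho\geq0$ there are tax credits $\varsigma_\ell:\Omega\to[0,1)$ such that the social optimum is a stationary equilibrium when firms pay $(1-\varsigma_\ell(z))\,c(a)$ for research and receive no output subsidy. If $\rho=0$ and $\tau_\ell^*>0$, then $\varsigma_\ell$ is positive and strictly increasing.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:katz} is a Katz--Bonacich centrality. Its $i$th term collects the spillover paths of length $i+1$ that leave a sector, and the series converges however strong the links are. In part (3), the gap is due to spillovers alone when $\rho=0$, and also to the impatience of firms when $\rho>0$. Part (4) says that, for patient firms, the more productive firms in a sector should have a larger share of their research costs refunded.

We need a comparison principle. Its last step is Krasnosel'skii's argument for sublinear monotone maps~\cite{Kras}.

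\begin{lemma}\label{lem:compare}
Assume~\eqref{H}. The drift $b$ in~\eqref{eq:defs} is pointwise non--decreasing in each of $k,\tau,P$. Fix $(\tau_\ell)$ and $P$, and write $x(k)=(x_\ell(k_\ell))_\ell$. If $k,\hat k\in[0,\infty)^L$ satisfy $k\le Sx(k)$ and $\hat k=Sx(\hat k)$, then $k\le\hat k$.
\end{lemma}
\begin{proof}
Monotonicity in $\tau$ and $P$ follows from Lemma~\ref{lem:sign}, applied to the difference of two solutions of~\eqref{eq:aux}. The derivative $\dot u=\partial_ku$ vanishes at both ends and solves $\dot u'+b\dot u=y-u$. In $\Omega$ we have $\partial_kb=1+(p-1)a\dot u/u$. This has the sign of $Y=\dot u+u/((p-1)a)$, which is non--negative at both ends and satisfies
\[
(p-1)a\,(Y'+bY)=(p-1)ay+ku+(2-p)(au-\xi).
\]
The right--hand side is positive on $(0,z_0]$. On $(z_0,1)$ its derivative is
\[
(p-1)(a'y-k\xi)-(2-p)\big((p-1)a\xi+R'\big)\le0 .
\]
So $\partial_kb\geq0$ by Lemma~\ref{lem:sign}.

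Next, $d=u-k\dot u$ solves $d'+bd=\lambda-R+c(a)+k(u-y)$. On $[0,z_0]$ we have $\lambda-R\geq ku(z_0)\geq ky$, so the right--hand side is non--negative there. On $[z_0,1]$ it decreases. Hence $k\dot u\le u$, and $k\,\partial_kb\le k+(p-1)a\le b$. For $k>0$, Lemma~\ref{lem:fp} gives
\[
0\le k\,\partial_kx=\int k\,\partial_kb\;\chi m<x .
\]
Thus $x$ is non--decreasing in $k$, and $x(tk)<tx(k)$ whenever $t>1$ and $k\geq0$.

If $\hat k_\ell=0$, then row $\ell$ of $S$ vanishes and $k_\ell=0$. Suppose that the maximum $t$ of $k_\ell/\hat k_\ell$ over the other indices exceeds $1$. At a maximising index, $k_\ell\le(Sx(t\hat k))_\ell<t\hat k_\ell$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsidy}]
Part (1): By~\eqref{eq:planner} and Lemma~\ref{lem:hjb}(3), $\tau^*=My^*$ and $y^*=\Sigma\tau^*+\Pi$, where $y^*>0$. The matrix $M\Sigma$ is similar to the transpose of $\Sigma S$. Lemma~\ref{lem:fp} gives $\Sigma Sx^*=\Sigma k^*\le x^*/2$. Since $x^*>0$, the spectral radius is at most $\frac12$, and~\eqref{eq:katz} follows.

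Part (2): The optimum is an equilibrium by construction. Take two equilibria $(k,P)$ and $(\hat k,\hat P)$ with $P\le\hat P$. A larger drift gives a stochastically larger density. So $k\le Sx(k)$ when $x$ is computed at the price $\hat P$, and Lemma~\ref{lem:compare} gives $k\le\hat k$. Then $Q\le\hat Q$, so $P\geq\hat P$. The prices are therefore equal, and $k=\hat k$ by symmetry.

Part (3): Mark the equilibrium with bars. If $\bar P>P^*$, then $\bar Q<Q^*$ because $U'$ is non--increasing. So suppose that $\bar P\le P^*$. Let $u$ solve~\eqref{eq:aux} with data $(\bar k_\ell,\tau_\ell^*,P^*)$. The difference $d=u-\bar V_\ell'$ solves an equation of the form
\[
d'+\tilde bd=\lambda-\rho\bar V_\ell-(P^*-\bar P)z^\alpha-\tau_\ell^*z .
\]
For $\rho>0$ the value $\bar V_\ell$ is strictly increasing~\cite[Section~3.2]{BDMM}. By Lemma~\ref{lem:sign}, $d\geq0$, with strict inequality in $\Omega$ if $\rho>0$ or $\tau_\ell^*>0$. It follows that $\bar k\le Sx(\bar k)$, with $x$ computed from $(\tau^*,P^*)$. Lemma~\ref{lem:compare} gives $\bar k\le k^*$, and then $\bar b_\ell\le b_\ell^*$, strictly in the cases just named. Since $(\log(m_\ell^*/\bar m_\ell))'=b_\ell^*-\bar b_\ell$, all the claims follow.

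Part (4): Drop the stars and the index, and put $\tilde b=k+a/p$. Let $\hat V$ solve the linear Neumann problem
\[
\hat V''+\tilde b\hat V'+Pz^\alpha=\rho\hat V ,
\]
with the usual convention for $\rho=0$, and let $\hat u=\hat V'$. We claim that $\hat u>0$ in $\Omega$. For $\rho=0$ this is Lemma~\ref{lem:sign}. For $\rho>0$, $\hat V$ is the discounted expectation of an increasing function of a one--dimensional diffusion, so $\hat u\geq0$. At an interior zero of $\hat u$ the differentiated equation would give $\hat u''<0$, which is impossible.

The difference $d=u-\hat u$ solves $d'+\tilde bd=\lambda-\tau z-\rho\hat V$. So $d\geq0$, and $d>0$ in $\Omega$ if $\tau>0$. Set $\varsigma=d/u$. Then
\[
\sup_{a'\geq0}\big(a'\hat u-(1-\varsigma)c(a')\big)=(1-\varsigma)H(u)=\hat ua/p ,
\]
and the supremum is attained at $a'=a$. Thus $\hat V$ solves the HJB equation of a firm that receives the credit, and that firm chooses the planner's feedback.

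Finally, let $\rho=0$ and $\tau>0$. Suppose that $\eta=\varsigma(z_1)\geq\varsigma(z_2)$ for some $z_1<z_2$ in $\Omega$. The function $(d-\eta u)e^{\int_0^z\tilde b}$ vanishes at $0$, $z_1$ and $1$, and is non--positive at $z_2$. So its derivative is zero, non--positive and non--negative at three successive points. But that derivative has the sign of a constant plus $\eta Pz^\alpha-(1-\eta)\tau z$, which is strictly concave. This is a contradiction.
\end{proof}

\subsection{Parameter effects: research in waves}
When costs are nearly linear, an upstream sector can make its research fluctuate at almost no loss. A downstream sector can gain from the resulting fluctuations in its spillover. The next result combines these two effects.

\begin{theorem}\label{thm:cycles}
Let $\alpha\in(0,1)$, $U(Q)=Q$ and $w=1$. There are a network with two sectors and one link, shares $A_1,A_2$, and a number $\gamma_1<1$ with the following property. For every $\gamma\in(\gamma_1,1)$, some time--periodic policy has average welfare strictly greater than the supremum of welfare over all stationary policies.
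\end{theorem}
\begin{proof}
The only non--zero entry of $S$ will be $S_{21}=\epsilon$. Until the last step we use the linear cost $c(a)=a$. We write $\langle\cdot\rangle$ for a time average. Put
\[
u_0=\frac{z-z^{1+\alpha}}{1+\alpha},\qquad u_1=u_0+\frac\tau2z(1-z),\qquad\lambda_1=\frac1{1+\alpha}+\frac\tau2,\qquad f(k)=\frac{\int z^\alpha e^{kz}}{\int e^{kz}} .
\]
We choose $\tau>0$ so that $\max u_1=1$, and let $z_1\in\Omega$ be the maximiser. We have $f'>0$. Also $f''(0)$ is the covariance of $z^\alpha$ and $(z-\frac12)^2$ under the uniform law. This is negative, because $z^\alpha+(1-z)^\alpha$ decreases with $|z-\frac12|$. So $f$ is concave on $[0,\epsilon]$ for small $\epsilon$.

\emph{Step 1: stationary policies.} For any stationary or periodic policy, It\^o's formula for $\int_0^zu_1$ gives
\begin{equation}\label{eq:up}
\big\langle\E[Z_1^\alpha-\tilde a_1]\big\rangle=\lambda_1-\tau\langle\E Z_1\rangle-\big\langle\E[(1-u_1(Z_1))\tilde a_1]\big\rangle .
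\end{equation}
Suppose that sector 2 is stationary with spillover $k$. The function $u_2(z)=\int_0^ze^{-k(z-t)}(f(k)-t^\alpha)\,dt$ vanishes at both ends and is at most $1$. The same argument then gives $\E[Z_2^\alpha-\tilde a_2]\le f(k)$. So the welfare of a stationary policy is at most $\Psi(\E Z_1)$, where
\[
\Psi(x)=A_1(\lambda_1-\tau x)+A_2f(\epsilon x)
\]
is concave on $[0,1]$.

\emph{Step 2: the gain downstream.} Suppose that sector 2 does no research and receives $\tilde k(t)=k_0+k_1\cos\nu t$. Its periodic density is $1-\Phi'$, where $\Phi$ is the periodic solution of $\Phi_t-\Phi''=\tilde k(1-\Phi')$ that vanishes at $z=0,1$. For fixed $\nu$, a Neumann series shows that $\Phi$ is analytic in $(k_0,k_1)$ near zero. So is the average revenue $\mathcal R(k_0,k_1)$. This function is even in $k_1$, and $\mathcal R(k_0,0)=f(k_0)$.

Let $\psi_\nu$ solve $i\nu\psi_\nu-\psi_\nu''=1$ with zero boundary values. For $k_0=0$ we have $\Phi=k_1\operatorname{Re}(e^{i\nu t}\psi_\nu)+O(k_1^2)$. It\^o's formula for $\int_0^zu_0$ gives
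\[
\mathcal R(0,k_1)-f(0)=\big\langle\tilde k\,\E u_0(Z_2)\big\rangle=\frac{k_1^2}2\operatorname{Re}\int u_0'\psi_\nu+O(k_1^3).
\]
With $\zeta=\sqrt\nu\,e^{i\pi/4}$ we have $\psi_\nu=\zeta^{-2}\big(1-\cosh(\zeta(z-\frac12))/\cosh(\zeta/2)\big)$. Since $\int u_0'=0$, as $\nu\to\infty$
\[
\operatorname{Re}\int u_0'\psi_\nu=-\operatorname{Re}\big(\zeta^{-3}\big)\big(u_0'(0)+u_0'(1)\big)+o(\nu^{-3/2})=\frac{\nu^{-3/2}}{\sqrt2}\Big(\frac{1-\alpha}{1+\alpha}+o(1)\Big).
\]
Fix $\nu$ so large that this is positive and $\psi_\nu(z_1)\ne0$. Then fix $\epsilon,\kappa>0$ so small that $f$ is concave on $[0,\epsilon]$ and
\begin{equation}\label{eq:gain}
\mathcal R(k_0,k_1)\geq f(k_0)+\kappa k_1^2\qquad\text{for }0\le k_0,k_1\le\epsilon .
\end{equation}

\emph{Step 3: the cost upstream.} Let $\varrho$ be a smooth probability density supported near $z_1$, and put $j=J(1+\cos\nu t)\varrho(z)$. Let $\Phi_1$ be the periodic solution of $\partial_t\Phi_1-\Phi_1''=j$ that vanishes at $z=0,1$. The Green's functions of $-\partial_z^2$ and $i\nu-\partial_z^2$ are Lipschitz. So we can fix $J>0$, independently of $\varrho$, such that $m_1=1-\Phi_1'\geq\frac12$. Then $m_1$ is the periodic density of sector 1 under the bounded feedback $\tilde a_1=j/m_1\geq0$, and
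\[
\E Z_1(t)=\bar x+J\operatorname{Re}\Big(e^{i\nu t}\int\psi_\nu\varrho\Big)
\]
for some $\bar x\in(0,1)$. Up to a shift in time, sector 2 is in the situation of Step 2, with $k_0=\epsilon\bar x$ and $k_1=\epsilon J|\int\psi_\nu\varrho|\le\epsilon$.

Choose the shares so that $A_1\tau=A_2\epsilon f'(k_0)$. Then $\bar x$ maximises $\Psi$, and $A_1/A_2\le\epsilon f'(0)/\tau$. By~\eqref{eq:up} and~\eqref{eq:gain}, the periodic policy satisfies
\[
\frac{\langle W\rangle-\max\Psi}{A_2}\geq\kappa\epsilon^2J^2\Big|\int\psi_\nu\varrho\Big|^2-\frac{\epsilon f'(0)J}\tau\int(1-u_1)\varrho .
\]
As $\varrho$ concentrates at $z_1$, the first term has a positive limit and the second tends to zero. We fix a $\varrho$ for which $\langle W\rangle>\max\Psi$.

\emph{Step 4: costs close to linear.} Young's inequality gives $a^{1/\gamma}\geq a-(1-\gamma)$. So, with the cost $a^{1/\gamma}$, every stationary policy has welfare at most $\max\Psi+1-\gamma$. The periodic feedback is bounded, so its welfare converges to the value in Step 3 as $\gamma\to1$.
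\end{proof}

\section{Conclusion and future research}
For $\gamma\le\frac12\le\alpha$, the long--run planner's problem for the model of~\cite{BDMM} has a unique stationary solution on every network, and time--dependent policies offer only a bounded total gain. The corrective subsidy~\eqref{eq:katz} is determined by the network and by two moments of each sector. These moments are those of the optimum, so market data would have to be combined with the model in order to evaluate them.

Several questions remain open. For a planner who discounts, Corollary~\ref{cor:discount} shows that the stationary policy is optimal up to a constant independent of the discount rate, but it does not identify the exact optimal path. We do not know the largest $\gamma$ for which stationary policies are always optimal, or whether the condition $\alpha\geq\frac12$ is needed. Finally, Theorem~\ref{thm:cycles} is perturbative, and it would be useful to know whether the gain from research in waves can be large.

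\appendix
\section{Two numerical bounds}
\begin{lemma}\label{lem:dawson}
Let $\mu$ be given by~\eqref{eq:mu}, and put $\tilde\mu(X)=X(1-1/\mu(X))$. Then $\mu<\frac{13}{10}$ and $\tilde\mu<\frac7{10}$ on $(0,\infty)$.
\end{lemma}
\begin{proof}
Writing $\mu(X)=\sqrt X\int_0^Xe^{t-X}t^{-1/2}dt$, we find
\[
\mu'=1-\mu+\frac\mu{2X},\qquad\tilde\mu'=\frac12-\tilde\mu+\frac{\tilde\mu(\tilde\mu+\frac12)}X .
\]
At a point where $\mu=\frac{13}{10}$, the derivative $\mu'$ has the sign of $\frac{13}6-X$. So if $\mu\geq\frac{13}{10}$ anywhere, then $\mu(\frac{13}6)\geq\frac{13}{10}$. In the same way, if $\tilde\mu\geq\frac7{10}$ anywhere, then $\tilde\mu(\frac{21}5)\geq\frac7{10}$, which means that $\mu(\frac{21}5)\geq\frac65$. Expanding the exponential in~\eqref{eq:mu} gives
\[
e^X\big(\mu(X)-1\big)=\sum_{i=0}^\infty\frac{X^i}{(2i-1)\,i!}.
\]
At $X=\frac{13}6$ and $X=\frac{21}5$, the terms with $i\le12$ sum to less than $2.49$ and $12.98$ respectively. In both cases the remaining terms sum to less than $0.01$, by comparison with a geometric series. Since $0.3\,e^{13/6}>2.6$ and $0.2\,e^{21/5}>13.3$, both possibilities are excluded.
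\end{proof}

\end{document}
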